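# Truthful Predictive Control for Strategic Multi-Agent Linear Systems: Exponential Accuracy Requires Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well a coordinator can control a coupled linear system when the stage costs are private to strategic agents and become known only $N$ periods ahead. We require honest reporting to be an exact ex post Nash equilibrium of the closed loop. The plant is controllable and has no hard constraints, the agents are risk neutral and can be charged fees, and the costs are time-varying, uniformly strongly convex and smooth, with bounded minimizers. For every such plant, we determine how the best worst-case regret per period over long runs depends on $N$. For deterministic mechanisms it is $\Theta(1/N)$, whatever messages and fees are used. For randomized mechanisms it is $e^{-\Theta(N)}$, which is also the rate without incentive constraints, up to the constant in the exponent. Our randomized mechanism is exactly truthful in expectation, even for an agent that knows the future and adapts its reports to the realized inputs. We illustrate the results on heating, ventilation, and air-conditioning (HVAC) control.

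## I. Introduction

Model predictive control (MPC) is effective because a short forecast is nearly as good as a complete one. For linear systems with well-conditioned costs, the regret of predictive controllers decays exponentially in the prediction horizon [2], [3], [4]. These guarantees assume that the costs given to the controller are correct. In a building or a power network, the costs come from participants who may profit by misstating them.

Hespanhol and Aswani [1] designed a surrogate mechanism that supports the solution of one optimal control problem as a Nash equilibrium. Their equilibrium messages require knowledge of that solution, and they examined the use of the mechanism inside MPC by simulation. The closest closed-loop theorem is due to Tanaka and Gupta [5]: with Groves-type fees [16], an $\epsilon$-efficient MPC law is $\epsilon$-incentive compatible. Truncated iterative algorithms have a similar asymptotic guarantee [6]. Exact guarantees are available when a stochastic model of the future is known [7], [8]. Without such a model, a finite horizon forces suboptimal decisions, and Groves fees generally fail to make a suboptimal rule truthful [9].

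### A. Contributions

We determine whether exact honesty is compatible with the exponential accuracy of MPC. The setting, made precise in Sect. II, is an unconstrained controllable plant with well-conditioned time-varying costs, exact $N$-period forecasts, and risk-neutral agents. For every such plant and every run of length $T\ge CN$, the best worst-case regret per period is as follows.

| Class of controllers | Regret per period |
|---|---|
| No incentive constraint | $e^{-\Theta(N)}$ |
| Truthful and deterministic | $\Theta(1/N)$ |
| Truthful and randomized | $e^{-\Theta(N)}$ |

Our first contribution is the deterministic lower bound. It assumes nothing about the fees or the continuity of the controller, and it needs only one agent with two private numbers per period. Regret $\epsilon$ therefore requires a horizon of order $1/\epsilon$, compared with $\log(1/\epsilon)$ for cooperative agents.

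Our second contribution is a randomized mechanism that restores the logarithmic horizon. It runs a few gradient steps on a smooth surrogate of the reported costs. It then draws the inputs so that expected costs equal the exact derivative of this computation with respect to the reports.

Several ingredients come from earlier work. The link between truthfulness and convex potentials is due to Rochet [10]. Gradient steps within a prediction window are used in [2], [3], which also prove exponential lower bounds for particular systems. Removing small incentives to lie by adding a strictly truthful component goes back to [11]; see also [12]. Our sampling recursion resembles Shearer's construction of locally dependent distributions [13]. Randomization is known to help truthful mechanisms in auctions [14] and bandit problems [15]. To our knowledge, neither truthful rate in the table was known.

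### B. Outline

Sect. II gives the model and Sect. III specifies two mechanisms. Sect. IV proves that they are truthful and bounds their regret. Sect. V proves the lower bounds, and Sect. VI applies the results to HVAC control.

## II. System Model

The plant is

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad t=0,\dots,T-1,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $n\geq1$, and $(A,B)$ controllable. As in [1], states and inputs are partitioned among $I\ge1$ agents, $B=\mathrm{diag}(B_1,\dots,B_I)$, and $A$ may couple the subsystems. Write $z_t=(x_t,u_t)$, and let $z_t^{(i)}$ be agent $i$'s part. The initial state and disturbances are public and satisfy $|x_0|,|d_t|\le G$, where $G>0$.

### A. Agent Model

Fix $0<\mu<L$. A stage cost $l$ is *admissible* if it is $C^2$ and

$$l(0)=0,\qquad|\nabla l(0)|\le G,\qquad\mu\,\mathrm{Id}\preceq\nabla^2l\preceq L\,\mathrm{Id}.$$

Agent $i$ has private admissible costs $l_{i,t}$. It minimizes the expectation of $V_i+p_i$, where $V_i=\sum_tl_{i,t}(z_t^{(i)})$ and $p_i$ is its fee. The *data of stage $t$* are $d_t$ and the costs $l_{i,t}$. They become available at time $\max(0,t-N+1)$.

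Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on the partitioned plant and on $\mu,L,G$, and never on $N$ or $T$.

### B. Principal Model

The coordinator, or *principal*, knows the plant and applies all inputs. Let $z^*$ be the trajectory that minimizes $J=\sum_iV_i$ subject to (1). By strong convexity, every trajectory of (1) satisfies

$$J(z)-J(z^*)\ge\frac\mu2\sum_t|z_t-z_t^*|^2.\tag{2}$$

By controllability, there are a gain $F$ and an integer $k\ge1$ with $(A+BF)^k=0$. Substituting $u_t=Fx_t+v_t$ gives

$$z=Mv+\bar z,\qquad(Mv)_t=\sum_{j=0}^kM_jv_{t-j},$$

where $v_s=0$ for $s<0$. Here $|\bar z_t|\le C$, and $\bar z_t$ is determined by $x_0$ and earlier disturbances.

Let $w_t=(v_s)_{\max(0,t-k)\le s\le t}$. We regard costs as functions of $v$, so that $J(v)=\sum_tf_t(w_t)$, with minimizer $v^*$. We write $\|v\|_p$ for the $\ell_p$ norm of $(|v_t|)_t$.

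Set $2\mu_0=\mu/(1+\|F\|^2)$, $L_0=L(\sum_j\|M_j\|)^2$, and $\alpha=1/L_0$. Since $v_t=u_t-Fx_t$, we have $2\mu_0\mathrm{Id}\preceq\nabla^2J\preceq L_0\mathrm{Id}$. Call a symmetric block matrix $H$ *regular* if $\mu_0\mathrm{Id}\preceq H\preceq L_0\mathrm{Id}$ and $H_{st}=0$ for $|s-t|>k$. The following decay estimate is standard (cf. [3], [4]).

**Lemma 1.** *There is a constant $\rho\in(0,1)$ with the following properties.*

*(a) A product of $j$ matrices $\mathrm{Id}-\alpha H$, each with $H$ regular, has norm at most $C\rho^j$ on $\ell_1$, $\ell_2$ and $\ell_\infty$.*

*(b) Let $E$ have a regular Hessian everywhere, and let $y^0=0$ and $y^{j+1}=y^j-\alpha\nabla E(y^j)$. Then $\|y^j\|_\infty\le C\|\nabla E(0)\|_\infty$ and*

$$\|\nabla E(y^j)\|_\infty+\|y^j-\arg\min E\|_\infty\le C\rho^j\|\nabla E(0)\|_\infty.$$

*(c) We have $\|v^*\|_\infty\le C$. Changing the data of stages after $t+D$ moves $z^*_t$ by at most $Ce^{-cD}$.*

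*Proof.* The product in (a) has $\ell_2$ norm at most $(1-\alpha\mu_0)^j$, and at most $2jk+1$ nonzero blocks in each row and column. Hence any $\rho\in(1-\alpha\mu_0,1)$ works.

For (b), let $\bar H_j$ be the average Hessian on the segment $[y^j,y^{j+1}]$. It is regular, and

$$\nabla E(y^{j+1})=(\mathrm{Id}-\alpha\bar H_j)\nabla E(y^j).\tag{3}$$

Apply (a) and sum the increments of $y^j$.

For (c), take $E=J$. Then $\|\nabla J(0)\|_\infty\le C$, and by induction $y_t^j$ depends only on stages up to $t+jk$. Apply (b) with $j=\lfloor D/k\rfloor$. ∎

## III. Mechanism Specification

### A. Definition of a Mechanism

In a *mechanism with horizon $N$*, each agent reports an admissible cost for stage $t$ at time $\max(0,t-N+1)$, before the input at that time is chosen. Thus $u_t$ is chosen, possibly at random, using only the reported data of stages up to $t+N-1$. Fees may depend on all reports. A hat denotes a quantity formed from reports.

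A mechanism is *truthful* if, for all admissible true data, honest reporting minimizes each agent's expected cost plus fee when the others are honest. A deviating agent may use all true data, including future data, and all past inputs. This is ex post Nash equilibrium, and it requires no beliefs about the future.

The *regret* of a mechanism is

$$\mathcal R=\sup\frac{\mathbb E\,J(v)-J(v^*)}{T},$$

where reports are honest and the supremum is over admissible data.

### B. Block Mechanism

Our deterministic mechanism optimizes over a fixed range, as in [9]. The principal minimizes $\hat J$ subject to $v_t=0$ whenever $(t\bmod N)\ge N-k$, and charges $p_i=\sum_{j\ne i}\hat V_j(v)$. The zeros separate the problem into blocks of $N$ stages. Each block can be solved when it begins.

### C. Randomized Surrogate Mechanism

We describe the mechanism for a reported total cost $J$. Its parameters are

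$$K=\Big\lfloor\frac{N-1}{2k}\Big\rfloor-1,\qquad\varepsilon=\rho^{K/(3m(k+1)+k+12)},$$

$$\gamma=\varepsilon^{k+2},\qquad\Omega=\varepsilon^{-m(k+1)-3}.$$

They are chosen so that

$$\rho^K\Omega^3=\varepsilon\gamma.\tag{4}$$

We assume $N\ge N_0$ for a sufficiently large constant $N_0$. For smaller $N$, the principal applies $v=0$ and charges nothing.

**Surrogate.** Let $Q=[-R,R]^m$, where the constant $R\ge2$ is fixed in Lemma 2, and let $U$ be the uniform law on $Q^T$. Let $\xi$ have a fixed $C^\infty$ density supported in the unit ball of $\mathbb R^m$.

For a plan $y$, define a product law $\pi_y$ as follows. Independently for each $t$, with probability $1-\varepsilon$ draw $v_t$ as $y_t+\varepsilon\xi$, and otherwise draw it uniformly from $Q$. The *surrogate* of a function $h(v)$ is $\tilde h(y)=\mathbb E_{\pi_y}h$, which is smooth in $y$.

For $\|y\|_\infty\le R-1$, let $\kappa_t(w\mid y)$ be the density of $w_t$ under $\pi_y$ relative to its law under $U$. By construction,

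$$\kappa_t\ge\varepsilon^{k+1},\qquad|\nabla_y^j\kappa_t|\le C\Omega\quad(j\le3).\tag{5}$$

**Plan.** Starting at $y^0=0$, compute $y^{j+1}=y^j-\alpha\nabla\tilde J(y^j)$ for $0\le j<K$. Put $g^j=\nabla\tilde J(y^j)$, $H_j=\nabla^2\tilde J(y^j)$, and

$$\lambda^j=-\alpha(\mathrm{Id}-\alpha H_{j+1})\cdots(\mathrm{Id}-\alpha H_{K-1})g^K.$$

Define a potential $\Phi$ and a linear functional $\Lambda_J$ by

$$\Phi(J)=\tilde J(y^K)-\frac\gamma2\mathrm{Var}_U(J),\qquad\Lambda_J(h)=\tilde h(y^K)+\mathcal E(h),$$

$$\mathcal E(h)=\sum_{j<K}\lambda^j\cdot\nabla\tilde h(y^j)-\gamma\,\mathrm{Cov}_U(J,h).$$

We will show that $\Phi$ is concave with derivative $\Lambda_J$. The inputs are drawn so that each stage cost $f$ has expectation exactly $\Lambda_J(f)$.

**Inputs.** For a bounded function $f$ of $w_t$, we have $\mathcal E(f)=\mathbb E_U[\psi_tf]$, where

$$\psi_t(w)=\sum_{j<K}\lambda^j\cdot\nabla_y\kappa_t(w\mid y^j)-\gamma\big(\mathbb E_U[J\mid w_t=w]-\mathbb E_UJ\big).$$

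Write $\pi=\pi_{y^K}$ and $\kappa_t=\kappa_t(\cdot\mid y^K)$. Define

$$a_t=\frac{\psi_t}{\kappa_t}-\mathbb E_\pi\Big[\frac{\psi_t}{\kappa_t}\,\Big|\,v_{<t}\Big],\qquad q_t=q_{t-1}+a_tq_{t-k-1},\tag{6}$$

with $a_t=0$ and $q_t=1$ for $t<0$. Since $\pi$ is a product law, $a_t$ is a function of $w_t$. Given $v_{<t}$, the principal draws $v_t$ with density $q_t/q_{t-1}$ relative to the $t$-th factor of $\pi$.

**Fees.** Agent $i$ pays

$$p_i=\Phi(\hat J)-\Lambda_{\hat J}(\hat V_i).\tag{7}$$

## IV. Equilibrium Characterization

We first check that the randomized mechanism can be run with horizon $N$. We then compute the agents' expected costs and show that honesty minimizes them.

**Lemma 2.** *For suitable constants $R$ and $N_0$, and all admissible reports:*

*(a) $\nabla^2\tilde J$ is regular, $\|g^j\|_\infty\le C\rho^j$, and $\|y^j\|_\infty,\|v^*\|_\infty\le R-1$.*

*(b) The ratio $q_t/q_{t-1}$ is a positive conditional probability density.*

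*(c) This density, the plan $y^K_t$, and the restriction of $\Lambda_J$ to functions of $w_t$ depend only on the data of stages up to $t+N-2k-1$.*

*Proof.* (a) Let $\Delta$ be the random coordinate projection onto the stages not drawn uniformly. Then $\nabla^2\tilde J=\mathbb E[\Delta\nabla^2J(v)\Delta]$, which is regular when $\varepsilon\le1/2$. If $\varepsilon\le1/R$, then $\mathbb E_{\pi_0}|v_s|\le1+\sqrt m$. Since

$$|\nabla_tJ(v)|\le C\Big(1+\sum_{|s-t|\le k}|v_s|\Big),$$

the norm $\|\nabla\tilde J(0)\|_\infty$ has a bound independent of $R$. Lemma 1 now allows us to choose $R$, and then $N_0$ so that $\varepsilon\le1/R$.

(b) Lemma 1 gives $\sum_j\|\lambda^j\|_\infty\le C\rho^K$. Each $f_r$ is bounded by $C$ on $Q^T$, and at most $2k+1$ of them share a variable with $w_t$. By (4) and (5),

$$|\psi_t|\le C(\rho^K\Omega+\gamma)\le C\gamma,\qquad|a_t|\le C\varepsilon\le2^{-k-1}.\tag{8}$$

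Suppose $q_r\ge q_{r-1}/2>0$ for all $r<t$. Then $q_{t-k-1}\le2^kq_{t-1}$, so (6) gives $q_t\ge q_{t-1}/2$. Also, $\mathbb E_\pi[a_t\mid v_{<t}]=0$. Hence $q_t$ is a positive $\pi$-martingale.

(c) The iterate $y^j_t$ uses stages up to $t+jk$. Both $g^j_t$ and row $t$ of $H_j$ use stages up to $t+(j+1)k$. The product defining $\lambda^j$ has at most $K-1$ factors of bandwidth $k$. Therefore $\lambda_t^j$, $\psi_t$ and $a_t$ use only stages up to $t+2Kk\le t+N-2k-1$. ∎

The next lemma shows that the sampled inputs have the required expectations and forget their past exactly. The forgetting is what rules out profitable adaptive lies.

**Lemma 3.** *For fixed reports and every bounded function $f$ of $w_t$, the inputs drawn by the mechanism satisfy*

$$\mathbb E[f\mid v_{\le t-2k-1}]=\Lambda_J(f).$$

*Proof.* Put $s=t-2k-1$. The left side equals $\mathbb E_\pi[q_tf\mid v_{\le s}]/q_s$, and

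$$q_t=q_{t-k-1}+\sum_{r=t-k}^ta_rq_{r-k-1}.$$

Under $\pi$, the function $f$ is independent of $v_{\le t-k-1}$, and $a_rf$ is independent of $v_{\le r-k-1}$. Since $r-k-1\ge s$ and $q$ is a martingale, the left side equals

$$\mathbb E_\pi f+\sum_{r=t-k}^t\mathbb E_\pi[a_rf].$$

Let $f^{[r]}=\mathbb E_\pi[f\mid v_{\le r}]-\mathbb E_\pi[f\mid v_{<r}]$. For $\max(0,t-k)\le r\le t$, this is a function of $w_r$. Orthogonality of martingale differences gives

$$\mathbb E_\pi[a_rf]=\mathbb E_\pi[a_rf^{[r]}]=\mathbb E_\pi\Big[\frac{\psi_r}{\kappa_r}f^{[r]}\Big]=\mathcal E(f^{[r]}).$$

The $f^{[r]}$ sum to $f-\mathbb E_\pi f$, and $\mathcal E$ vanishes on constants. The total is $\mathbb E_\pi f+\mathcal E(f)=\Lambda_J(f)$. ∎

The minimum of a cost function is concave in that function. The value after $K$ gradient steps need not be, but the variance term in $\Phi$ outweighs the defect.

**Lemma 4.** *If $J$ and $\hat J$ arise from admissible costs and the same public data, then*

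$$\Phi(J)\le\Phi(\hat J)+\Lambda_{\hat J}(J-\hat J)-\frac\gamma4\mathrm{Var}_U(J-\hat J).$$

*Proof.* Let $h=J-\hat J$ and $\|h\|=\mathrm{Var}_U(h)^{1/2}$. Since $h$ is a sum of functions of the windows $w_r$, its martingale difference

$$h_t=\mathbb E_U[h\mid v_{\le t}]-\mathbb E_U[h\mid v_{<t}]$$

is a function of $w_t$. Moreover, $h=\mathbb E_Uh+\sum_th_t$ and $\sum_t\|h_t\|^2=\|h\|^2$.

Consider plans with $\|y\|_\infty\le R-1$. By (5), a partial derivative of $\tilde h$ of order one or two that involves $y_t$ is at most $C\Omega\sum_{r=t}^{t+k}\|h_r\|$ in absolute value. Third partial derivatives of the surrogate of an admissible total cost are at most $C\Omega$. All these derivatives vanish unless their time indices lie within $k$ of each other. Using Cauchy–Schwarz, for all vectors $\eta,\eta'$ we obtain

$$\begin{gathered}\|\nabla\tilde h\|_2\le C\Omega\|h\|,\\ \|\nabla^2\tilde h\,\eta\|_2\le C\Omega\|h\|\|\eta\|_\infty,\qquad\|\nabla^2\tilde h\,\eta\|_1\le C\Omega\|h\|\|\eta\|_2,\\ \|\nabla^3\tilde J[\eta,\eta']\|_2\le C\Omega\|\eta\|_2\|\eta'\|_\infty,\qquad\|\nabla^3\tilde J[\eta,\eta]\|_1\le C\Omega\|\eta\|_2^2.\end{gathered}\tag{9}$$

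Run the planning step on $J_s=\hat J+sh$, which is admissible for $0\le s\le1$. Dots denote derivatives in $s$. We have $\dot y^0=\ddot y^0=0$ and

$$\dot y^{j+1}=(\mathrm{Id}-\alpha H_j)\dot y^j-\alpha\nabla\tilde h(y^j),\tag{10}$$

$$\ddot y^{j+1}=(\mathrm{Id}-\alpha H_j)\ddot y^j-2\alpha\nabla^2\tilde h(y^j)\dot y^j-\alpha\nabla^3\tilde J_s(y^j)[\dot y^j,\dot y^j].$$

Lemma 1(a) and (9) give

$$\|\dot y^j\|_2\le C\Omega\|h\|,\qquad\|\ddot y^j\|_1\le C\Omega^3\|h\|^2.$$

Differentiating (3) gives

$$\dot g^{j+1}=(\mathrm{Id}-\alpha\bar H_j)\dot g^j-\alpha\dot{\bar H}_jg^j,\qquad\dot g^0=\nabla\tilde h(0).$$

By (9) and $\|g^j\|_\infty\le C\rho^j$, we have $\|\dot{\bar H}_jg^j\|_2\le C\rho^j\Omega^2\|h\|$. Hence

$$\|\dot g^K\|_2\le CK\rho^K\Omega^2\|h\|.$$

Now let $\phi(s)=\tilde J_s(y^K(s))$, so that $\dot\phi=\tilde h(y^K)+g^K\cdot\dot y^K$. Unrolling (10) yields $g^K\cdot\dot y^K=\sum_j\lambda^j\cdot\nabla\tilde h(y^j)$. Therefore

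$$\frac d{ds}\Phi(J_s)=\Lambda_{J_s}(h).$$

Since $\dot g^K=\nabla\tilde h(y^K)+H_K\dot y^K$ and $H_K\succeq0$,

$$\ddot\phi=-\dot y^K\cdot H_K\dot y^K+2\dot g^K\cdot\dot y^K+g^K\cdot\ddot y^K\le CK\rho^K\Omega^3\|h\|^2.$$

By (4), the right side is $CK\varepsilon\gamma\|h\|^2$. This is at most $\gamma\|h\|^2/2$ when $N_0$ is large. The variance term contributes $-\gamma\|h\|^2$, so $\frac{d^2}{ds^2}\Phi(J_s)\le-\gamma\|h\|^2/2$. Taylor's formula on $[0,1]$ completes the proof. ∎

**Theorem 1 (Implementability).** *In the model of Sect. II, for all $N,T\ge1$:*

*(a) The block mechanism is deterministic and truthful, and has $\mathcal R\le C/N$.*

*(b) The randomized surrogate mechanism is truthful and has $\mathcal R\le Ce^{-cN}$. Under any admissible reports, its trajectory satisfies $|z_t|\le C$ with probability one.*

*Proof.* (a) When the others are honest, agent $i$'s cost plus fee is $J(v)$. Every report produces a point of the same subspace, and honesty produces the minimizer of $J$ on it. To bound the regret, set the required entries of $v^*$ to zero, obtaining $v'$. At most $kT/N$ entries change, so

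$$J(v')-J(v^*)\le\tfrac12L_0\|v'-v^*\|_2^2\le CT/N.$$

(b) For $N<N_0$ the claims are immediate, so let $N\ge N_0$. Boundedness follows from $v_t\in Q$.

Let agent $i$ use any strategy while the others are honest. The reported total $\hat J$ may now be random. Fix $t$ and put $s=t-2k-1$. Condition on the history just before $v_{\max(0,s+1)}$ is drawn. At that moment, all stages up to $s+N$ have been reported. By Lemma 2(c), later reports affect neither the sampling rules through time $t$ nor $\Lambda_{\hat J}$ on functions of $w_t$.

Lemma 3 therefore applies conditionally to agent $i$'s true cost at stage $t$. Taking expectations and summing over $t$ gives $\mathbb EV_i=\mathbb E\Lambda_{\hat J}(V_i)$. Since $V_i-\hat V_i=J-\hat J$, the fee (7) and Lemma 4 yield

$$\mathbb E[V_i+p_i]=\mathbb E\big[\Phi(\hat J)+\Lambda_{\hat J}(J-\hat J)\big]\ge\Phi(J)+\frac\gamma4\,\mathbb E\,\mathrm{Var}_U(V_i-\hat V_i).\tag{11}$$

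Honesty gives exactly $\Phi(J)$, so the mechanism is truthful.

Under honest reports, (8) gives $\mathbb EJ(v)=\Lambda_J(J)\le\tilde J(y^K)+C\gamma T$. Convexity gives

$$\tilde J(y^K)\le\tilde J(v^*)+\|g^K\|_\infty\|y^K-v^*\|_1\le\tilde J(v^*)+C\rho^KT.$$

Each $f_t$ is $C$-Lipschitz on $Q^T$, and $\mathbb E_{\pi_{v^*}}|v_t-v_t^*|\le C\varepsilon$. Thus $\tilde J(v^*)\le J(v^*)+C\varepsilon T$. Altogether, $\mathcal R\le C\varepsilon\le Ce^{-cN}$. ∎

We make three remarks on the randomized mechanism for $N\ge N_0$. First, (11) makes the incentive strict: a lie is costly unless it changes $V_i$ on $Q^T$ only by a constant. Second, the fee (7) is a sum of bounded stage terms, and the $t$-th term is known by time $t$. It can therefore be collected online, and made non-negative by adding a constant per period. Third, after time zero each agent sends only one stage cost per period. For a parametric family of admissible costs, this message has a size independent of $N$ and $T$.

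## V. Limits of Implementation

For the lower bounds, set $x_0=0$ and $d_t=0$. Choose matrices $\mu\,\mathrm{Id}\prec W_j\prec L\,\mathrm{Id}$, and give each agent $j$ the base stage cost $\frac12z^{(j)\top}W_jz^{(j)}$. Let $W$ be the combined weight matrix. Choose an agent $i$ and a real unit vector $\nu$ supported on its coordinates, and write $\zeta_t=\nu^\top z_t$. To that agent's cost at stage $t$, add

$$b_t\zeta_t+\tfrac12\sigma_t\zeta_t^2,\qquad|b_t|<G,\quad|\sigma_t|<\bar\sigma.\tag{12}$$

These costs are admissible for small $\bar\sigma>0$. The pairs $\theta_t=(b_t,\sigma_t)$ are the only private information.

The efficient output has the form $\zeta^*_r=-\sum_t\Gamma_{rt}(\sigma)b_t$, with coefficients continuous in $\sigma$. To describe them, let $M(\omega)=\sum_jM_je^{-\mathrm ij\omega}$ and

$$X(\omega)=M(\omega)\big(M(\omega)^*WM(\omega)\big)^{-1}M(\omega)^*,\qquad\chi(\omega)=\nu^\top X(\omega)\nu.$$

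The function $\chi$ is real, even, continuous, and rational in $e^{\mathrm i\omega}$. Its Fourier coefficients $\chi_j$ satisfy

$$|\Gamma_{rt}(0)-\chi_{t-r}|\le Ce^{-cD}\qquad\text{if }D\le r,t\le T-D.\tag{13}$$

Indeed, with $W$ acting at every stage, $\Gamma_{rt}(0)$ is obtained by applying $\nu$ on both sides of the $(r,t)$ block of

$$M(M^\top WM)^{-1}M^\top=\alpha\sum_{j\ge0}M(\mathrm{Id}-\alpha M^\top WM)^jM^\top.$$

The same series on the doubly infinite time axis gives $\chi_{t-r}$. In both series the $j$-th term has norm at most $C\rho^j$, and the two $(r,t)$ blocks agree when $(j+2)k<D$.

We first show that every plant has an output whose efficient value depends on the future.

**Lemma 5.** *One can choose $W$, $i$ and $\nu$ so that $\chi$ is not a trigonometric polynomial.*

*Proof.* By controllability, some $B_i$ is nonzero. Let $X_i$ be the principal submatrix of $X$ on agent $i$'s coordinates. For all but finitely many $\omega$, the range of $M(\omega)$ is the graph of $P=(e^{\mathrm i\omega}\mathrm{Id}-A)^{-1}B$.

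Weight all states by $\tau$ and all inputs by a fixed $\tau'\in(\mu,L)$. The state–input block of $X$ is then $P(\tau P^*P+\tau'\mathrm{Id})^{-1}$. Suppose $X_i$ were constant in $\omega$ for every $\tau\in(\mu,L)$. Analytic continuation to $\tau=0$ would make the $(i,i)$ block of $P$ constant. This is impossible, because that block of $(s\,\mathrm{Id}-A)^{-1}B$ is a rational function equal to $B_i/s+O(s^{-2})$ at infinity. Fix $W$ for which $X_i$ is nonconstant.

Let $\nu'$ be another real vector supported on agent $i$'s coordinates. Adding $s\nu'\nu'^\top$ to $W$, for small $s\ne0$, changes $X$ to

$$X-\frac{s\,X\nu'\nu'^\top X}{1+s\,\nu'^\top X\nu'}.\tag{14}$$

Suppose $\chi$ were constant for every $\nu$, both for $W$ and for all these perturbations. By polarization, each entry of $X_i$ would have constant real part. By (14), it would also have constant modulus. Continuity would then make $X_i$ constant. So we can choose $W$ and $\nu$ with $\chi$ nonconstant.

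Finally, taking $\nu'=\nu$ replaces $\chi$ by a function $\chi'$ with $(1+s\chi)(1-s\chi')=1$. Degrees of real trigonometric polynomials add under multiplication. Hence $\chi$ and $\chi'$ cannot both be trigonometric polynomials. ∎

The next lemma is the main step. It shows that in every stretch of $N$ periods, a deterministic truthful mechanism must, for some reports, completely ignore a large change in a later cost.

**Lemma 6.** *Consider a deterministic mechanism with horizon $N$ that is truthful on the family (12). Let $j\ge1$ and $0\le s\le T-N-j$, and fix $\theta_t$ outside $[s,s+N+j)$. Then there are $r\in[s,s+N)$ and two completions $\theta^+,\theta^-$, differing only in $b_{r+j}$, such that*

$$b^+_{r+j}-b^-_{r+j}\ge G,\qquad\zeta_r(\theta^+)=\zeta_r(\theta^-).$$

*Proof.* Let $\Psi(\theta)$ be agent $i$'s cost plus fee under honest reporting, as a function on the open box of free parameters. Truthfulness gives

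$$\Psi(\theta')\le\Psi(\theta)+\sum_t\Big[(b'_t-b_t)\zeta_t(\theta)+\tfrac12(\sigma'_t-\sigma_t)\zeta_t(\theta)^2\Big].$$

Thus $\Psi$ is concave, and hence continuous and differentiable almost everywhere. At every point of differentiability,

$$\partial_{b_t}\Psi=\zeta_t,\qquad\partial_{\sigma_t}\Psi=\tfrac12\zeta_t^2.\tag{15}$$

For $t>s$, let $S_t$ be the support of the distribution $\partial_{b_s}\partial_{b_t}\Psi$. It is closed in the box. If $t\ge s+N$, then $\zeta_s$ does not depend on $b_t$, so $S_t$ is empty.

We now follow the influence of $b_s$ forward in time. Start with $r=s$ and all free parameters zero. Given the current point, put $t=r+j$ and consider the segment obtained by varying $b_t$ over $[-2G/3,2G/3]$. It contains the current point, because $b_t$ has not yet been moved. If the segment meets $S_t$, move to a point of the intersection, replace $r$ by $t$, and repeat.

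This process stops with $r<s+N$. At that point the segment misses $S_t$, and either $r=s$ or the current point lies in $S_r$.

Choose an open box around the segment that misses $S_t$. Write its points as $(a,b,\vartheta)$, where $a=b_s$, $b=b_t$, and $\vartheta$ collects the other free parameters. The mixed derivative in $a$ and $b$ vanishes on this box. By mollification and continuity,

$$\Psi(a,b,\vartheta)+\Psi(a',b',\vartheta)=\Psi(a,b',\vartheta)+\Psi(a',b,\vartheta).\tag{16}$$

For almost every $(a,a',b,b',\vartheta)$, all four corners are points of differentiability.

If $r=s$, differentiate (16) in $a$. By (15), $\zeta_r(a,b,\vartheta)=\zeta_r(a,b',\vartheta)$ almost everywhere.

If $r>s$, differentiate (16) in $b_r$ and, separately, in $\sigma_r$. By (15), both $\zeta_r$ and $\zeta_r^2$ satisfy (16) almost everywhere. Two real numbers are determined up to order by their sum and their sum of squares. Therefore, almost everywhere,

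$$\zeta_r(a,b,\vartheta)\in\{\zeta_r(a,b',\vartheta),\ \zeta_r(a',b,\vartheta)\}.\tag{17}$$

Since the box meets $S_r$, we have $\zeta_r(a,b,\vartheta)\ne\zeta_r(a',b,\vartheta)$ on a set of tuples $(a,a',b,\vartheta)$ of positive measure. By Fubini's theorem, we can choose such a tuple for which (17) holds for almost every $b'$. The second alternative in (17) is excluded, so the first holds for almost every $b'$.

In both cases, there are $a$ and $\vartheta$ such that $\zeta_r(a,\cdot,\vartheta)$ is almost everywhere constant on $[-2G/3,2G/3]$. Choose two points at least $G$ apart at which it takes that value. ∎

**Theorem 2 (Lower bounds).** *For every plant in the model of Sect. II, there are $c,C>0$ such that the following hold for all $N\ge1$ and $T\ge CN$.*

*(a) Every deterministic truthful mechanism with horizon $N$ has $\mathcal R\ge c/N$.*

*(b) Every mechanism with horizon $N$, truthful or not, has $\mathcal R\ge e^{-CN}$.*

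*Proof.* Choose $W$, $i$ and $\nu$ by Lemma 5.

(a) We use only that $\chi$ is nonconstant. Fix $j\ge1$ with $\chi_j\ne0$, and put $\delta=G|\chi_j|/8$. By (13) and Lemma 1(c), there is a constant $D\ge1$ such that:

- $|\Gamma_{r,r+j}(0)|>|\chi_j|/2$ whenever $D\le r\le T-D-j$;
- changing stages after $r+D$ moves $\zeta_r^*$ by at most $\delta$.

For the given $T$, shrink $\bar\sigma$ so that the first inequality holds for all $\sigma$ allowed in (12).

Starting at time $D$, mark consecutive epochs of length $2N+j+D$. There are at least $cT/N$ complete epochs. Begin with $\theta=0$ and process the complete epochs in order.

For an epoch starting at $s$, apply Lemma 6 with the current parameters fixed outside $[s,s+N+j)$. The mechanism gives the same $\zeta_r$ at $\theta^+$ and $\theta^-$. The efficient values differ by at least $G|\chi_j|/2=4\delta$. Thus one of the two completions has $|\zeta_r-\zeta_r^*|\ge2\delta$, and we keep it.

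Later epochs change only stages beyond both $r+N-1$ and $r+D$. They leave $\zeta_r$ unchanged, and together they move $\zeta_r^*$ by at most $\delta$. The final cost sequence therefore has an error of at least $\delta$ in every complete epoch. Now (2) gives $\mathcal R\ge c/N$.

(b) The function $\chi$ is a ratio of trigonometric polynomials but is not itself one. For large indices, its coefficients therefore satisfy a linear recurrence with an invertible companion matrix, and they do not eventually vanish. Running the recurrence backward shows that for every $N\ge1$, some $j\in[N,N+C]$ has $|\chi_j|\ge e^{-CN}$.

By (13), $|\Gamma_{r,r+j}(0)|\ge|\chi_j|/2$ for at least half of the times $r$, provided $T/N$ exceeds a large constant. Take $\sigma=0$, and draw the $b_t$ independently and uniformly from $\{-G/2,G/2\}$. The output $\zeta_r$ is determined without seeing $b_{r+j}$. Conditioning on the other signs and on the mechanism's randomness gives

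$$\mathbb E(\zeta_r-\zeta_r^*)^2\ge\tfrac14G^2\,\Gamma_{r,r+j}(0)^2.$$

Sum over $r$, apply (2), and enlarge $C$. ∎

Theorems 1 and 2 together give the table in Sect. I-A. Part (a) of Theorem 2 has three further consequences.

First, it applies to arbitrary message spaces. Suppose a deterministic protocol has an ex post Nash equilibrium in pure strategies that use only the $N$-period forecasts. An agent can always act as if it had another cost sequence. Composing the protocol with its equilibrium strategies therefore gives a deterministic truthful mechanism with horizon $N$.

Second, if a family of deterministic controllers has regret $o(1/N)$ uniformly in $T$, then no fees make it truthful once $N$ and $T/N$ are large. The obstruction is not specific to the Groves-type fees of [5].

Third, the bound survives state and input constraints that contain the origin in their interior, with $c$ depending on those constraints. Restrict $b_t$ to a small enough interval that, by Lemma 1(b), the unconstrained optimum is feasible. The proof is then unchanged.

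## VI. HVAC Control Case Study

Consider the four-room building of [1], without input bounds and with variables measured from a nominal operating point. Here $B=\beta\,\mathrm{Id}$ with $\beta\ne0$, and the outside temperature supplies $d_t$. The matrix $A+A^\top$ is positive definite by diagonal dominance. We use a quadratic energy cost and allow preferences to vary over time. Up to an additive constant,

$$l_{i,t}=\tfrac12\tau_{i,t}\big(x_t^{(i)}-x^{\mathrm{des}}_{i,t}\big)^2+\tfrac12\tau'\big(u_t^{(i)}\big)^2,$$

where $\tau'>0$ is public. The comfort weight $\tau_{i,t}$ and the desired temperature $x^{\mathrm{des}}_{i,t}$ are private. They range over compact intervals with interior points $\tau>0$ and $0$, respectively, and the weights are positive.

At the nominal weights, the state block of $X$ is

$$\Big(\tau\,\mathrm{Id}+\tau'\beta^{-2}(e^{\mathrm i\omega}\mathrm{Id}-A)^*(e^{\mathrm i\omega}\mathrm{Id}-A)\Big)^{-1}.$$

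The matrix being inverted increases by $2\tau'\beta^{-2}(A+A^\top)\succ0$ between $\omega=0$ and $\omega=\pi$. Hence $\chi(0)>\chi(\pi)$ when $\zeta_t$ is the temperature of any one room.

For small enough ranges of $b_t$ and $\sigma_t$, the family (12) changes only that occupant's comfort weight and desired temperature. The proof of Theorem 2(a) therefore applies within this class. Every deterministic truthful building manager has worst-case regret at least $c/N$ for $T\ge CN$, even if only one occupant is strategic.

For Theorem 1(b), take $F=-A/\beta$ and $k=1$. After the initial forecast, each occupant reports two numbers per period. Honesty is then an exact equilibrium, and the regret is at most $Ce^{-cN}$.

## VII. Conclusion

For unconstrained controllable linear plants with well-conditioned time-varying costs, exact honesty slows deterministic predictive control from an exponential rate to $\Theta(1/N)$. With risk-neutral agents, randomization recovers an exponential rate. We have not optimized the exponent, which in our construction deteriorates with the input dimension and the deadbeat index $k$. We have also not imposed budget balance or participation constraints. Two questions remain open: the rate attainable under hard constraints, and the rate attainable by lotteries over deterministic truthful mechanisms.

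## References

[1] P. Hespanhol and A. Aswani, "Surrogate optimal control for strategic multi-agent systems," arXiv:1903.07559, 2019.

[2] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780, 2018.

[3] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378, 2019.

[4] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497, 2021.

[5] T. Tanaka and V. Gupta, "Incentivizing truth-telling in MPC-based load frequency control," arXiv:1608.04763, 2016.

[6] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," arXiv:1309.4372, 2013.

[7] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, vol. 78, 2010.

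[8] K. Ma and P. R. Kumar, "Incentive compatibility in stochastic dynamic systems," arXiv:1901.01978, 2019.

[9] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *Journal of Artificial Intelligence Research*, vol. 29, 2007.

[10] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

[11] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *Proc. ITCS*, 2012.

[12] A. Fiat, A. R. Karlin, E. Koutsoupias, and A. Vidali, "Approaching utopia: Strong truthfulness and externality-resistant mechanisms," arXiv:1208.3939, 2012.

[13] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[14] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," in *Proc. FOCS*, 2009.

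[15] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," arXiv:1004.3630, 2010.

[16] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.
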